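\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\cU{\mathcal U}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\cD{\mathcal D}

\begin{document}

\title[Blow-up via an almost constant repulsive sensitivity]{Blow-up via an almost constant repulsive sensitivity in a three-dimensional logistic Keller--Segel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fully parabolic Keller--Segel system with logistic source in which a scalar control $f(x,t)$ multiplies the taxis flux. Simpor\'e, Warma and Yapu proved that, in the plane, every bounded control generates a global solution. We show that this fails in a three-dimensional ball, even for purely repulsive controls that are arbitrarily close to a constant. Given $\xi_1<\xi_2<0$, and provided the quadratic damping is zero or small enough, there are smooth positive data and a control with values in $[\xi_1,\xi_2]$, smooth before the blow-up time, whose solution becomes unbounded in finite time. The proof combines convex integration with acoustic waves, lamination, and an exact matching argument. We also find the sharp threshold for radial self-similar blow-up. In $\R^3$, without growth, damping and decay terms, and for all positive diffusion coefficients, a bounded positive profile exists for some control in $[\xi_1,\xi_2]$ if and only if $\xi_1/\xi_2>25/16$. Global regularity for an exactly constant sensitivity is not decided here.
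\end{abstract}

\maketitle

\section{Introduction, problem formulation and main results}

This section presents the controlled system and the question we address, states the results, and compares them with earlier work.

\subsection{Mathematical formulation of the problem}
Let $\Omega\subset\R^n$ be a smooth bounded domain and $\Omega_T:=\Omega\times(0,T)$. Simpor\'e, Warma and Yapu \cite{SWY} study the system
\begin{equation}\label{KS}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(fu\nabla v)=ru-\mu u^2&\text{in }\Omega_T,\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega_T,\\
\partial_\nu u=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $u$ is a cell density, $v$ is a signal produced by the cells, and the sensitivity $f$ is a control subject to $\xi_1\le f\le\xi_2$. The signal attracts where $f>0$ and repels where $f<0$.

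For $n=2$ and $\mu>0$ they prove that every bounded control gives a unique nonnegative weak solution with
\begin{equation}\label{class}
\begin{gathered}
u\in L^\infty(0,T;L^4(\Omega))\cap L^2(0,T;H^1(\Omega)),\qquad \partial_tu\in L^2(0,T;(H^1(\Omega))'),\\
v\in L^4(0,T;W^{2,4}(\Omega)),\qquad\partial_tv\in L^4(\Omega_T).
\end{gathered}
\end{equation}
Their treatment of the optimal control problem rests on this theorem. We ask whether it extends to $n=3$, at least for favorable control constraints. The most favorable case would seem to be a narrow interval of negative values, since the cells then always move away from their own signal, with almost constant sensitivity. We show that no such interval is safe when the damping is weak.

\subsection{Statement of the main results}

\begin{theorem}[\bf Blow-up for almost constant repulsion]\label{main1}
Let $D_u,D_v,\beta>0$ and let $\xi_1<\xi_2<0$ be constants. There is $\mu_*>0$, depending only on $D_u$, $D_v$ and $\xi_1/\xi_2$, with the following property. Let $\Omega\subset\R^3$ be a ball centered at the origin, let $\alpha,r\ge0$, and let $0\le\mu\le\mu_*\beta|\xi_2|$. Then, for every sufficiently small $T>0$, there are $u,v,f\in C^\infty(\overline\Omega\times[0,T))$ which solve \eqref{KS} and satisfy $v>0$,
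\[
\xi_1\le f\le\xi_2\qquad\text{and}\qquad
\frac{C^{-1}}{T-t+|x|^2}\le u(x,t)\le\frac{C}{T-t+|x|^2}\quad\text{in }\Omega_T,
\]
for some $C>0$.
\end{theorem}

For $\mu=0$ the theorem applies to $[-1-\delta,-1]$ for every $\delta>0$. For a given $\mu>0$ it applies to $[-(1+\delta)\chi,-\chi]$ once $\chi$ is large.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main1}, for every time horizon there are smooth positive data satisfying the boundary conditions, and a control with $\xi_1\le f\le\xi_2$, for which \eqref{KS} has no nonnegative weak solution in the class \eqref{class}.
\end{corollary}

The proof of Theorem \ref{main1} uses nonradial oscillations. Our second result determines exactly when radial self-similar solutions suffice.

\begin{definition}\label{def}
Let $\alpha=r=\mu=0$. A \emph{radial self-similar solution} is a distributional solution in $\R^3\times(-\infty,T)$ of the two differential equations in \eqref{KS} which has the form
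\[
u=\frac{U(y)}{T-t},\qquad v=c\log\frac1{T-t}+V(y),\qquad f=-a(y),\qquad y=\frac{|x|}{\sqrt{T-t}}.
\]
We require that $c\in\R$, that $a\in C^0$, $U\in C^1$ and $V\in C^2$ as radial functions on $\R^3$, that $U>0$, and that $U$ and $V'$ are bounded.
\end{definition}

\begin{theorem}[\bf The radial self-similar threshold]\label{main2}
Let $D_u,D_v,\beta>0$ and $\xi_1<\xi_2<0$. A radial self-similar solution in the sense of Definition \ref{def} with $\xi_1\le f\le\xi_2$ exists if and only if $\xi_1/\xi_2>25/16$.
\end{theorem}

\begin{remark}
In Theorem \ref{main1} the data depend on $[\xi_1,\xi_2]$, and $f$ is not claimed to be continuous at $(0,T)$. The theorem does not give blow-up for constant $f$. It does show that a proof of global regularity for three-dimensional chemorepulsion cannot be stable under small $L^\infty$ perturbations of the sensitivity. A restriction on $\mu$ is to be expected, because strong damping prevents blow-up for constant $f$ in convex domains \cite{W10}.
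\end{remark}

\subsection{Novelty, motivation and background}
At high densities diffusion is a small perturbation. With $f=-a$ and $\beta=1$, the system \eqref{KS} is then close to the quasilinear wave equation
\begin{equation}\label{wave}
\partial_t^2v=\nabla\cdot(a\,u\nabla v),\qquad u=\partial_tv.
\end{equation}
This equation has radial imploding solutions if $a$ may vary by a factor larger than $25/16$. The difficulty is to bring this factor down to $1+\delta$.

The main idea is to add acoustic waves traveling orthogonally to $\nabla v$. They have zero mean, but they raise the mean of a suitable lower bound for $u|\nabla v|$. The part of the flux that has to be supplied by the control can then be made uniformly small compared with $u|\nabla v|$.

The iteration is in the tradition of Nash \cite{Nash} and of De Lellis and Sz\'ekelyhidi \cite{DS}. Convex integration has been used for hyperbolic problems, with the aim of proving non-uniqueness, in \cite{CVY,MQ}. Here it is stopped after finitely many steps, so the solution is smooth for $t<T$. The passage from a matrix coefficient to a scalar one adapts the isotropic approximation of Marino and Spagnolo \cite{MS}. Prescribing a singular solution and solving for a coefficient is a classical device for parabolic systems; see \cite{Mooney,SJ}. In our case the coefficient is a single scalar, which imposes a solvability condition on every gradient line of $v$. We reduce all these conditions to one local equation on $S^2\times\R$.

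\subsection{Existing results on chemorepulsion and blow-up}
For constant $f<0$ and $r=\mu=0$, Cie\'slak, Lauren\c cot and Morales-Rodrigo \cite{CLM} obtained global classical solutions for $n=2$ and global weak solutions for $n=3$. Regularity criteria for $n=3$ are given in \cite{CFHS,GMR}, and the criterion of \cite{GMR} is used there to formulate a bilinear control problem. The recent account \cite{F} still records only weak solutions for large data. Blow-up under repulsion is known in parabolic--elliptic models where the signal is consumed; see \cite{AKK} and its references. Consumption, however, makes the effective interaction between cells attractive.

For constant attraction and $n\ge3$, blow-up was proved by Winkler \cite{W13} without damping, and by Fuest, Lankeit and Mizukami \cite{FLM} with damping $\mu u^\kappa$, $\kappa<n/(n-1)$. Liu, Wang and Zhou \cite{LWZ} treat quadratic damping in the parabolic--elliptic system on $\R^3$. We have not found in the literature a three-dimensional blow-up example in which the cells are only repelled by a signal that they produce.

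\subsection{Structure of the paper}
Section \ref{sec2} contains a rescaling, notation and three elementary tools. Theorem \ref{main1} and Corollary \ref{cor} are proved in Section \ref{sec3}, and Theorem \ref{main2} in Section \ref{sec4}. The matching lemma is proved in Appendix \ref{app}.

\section{Notations, rescaling and some known results}\label{sec2}

From now on the singular time is $t=0$. For $t<0$ we write
\[
\tau=-t,\qquad s=-\log\tau,\qquad\rho=|x|,\qquad y=\rho/\sqrt\tau,\qquad\omega=x/\rho.
\]
We call $(x/\sqrt\tau,s)$ the similarity variables. For $\eps>0$ set
\[
\cU[v]:=\partial_tv-\eps D_v\Delta v+\alpha v,\qquad
\cP[v]:=(\partial_t-\eps D_u\Delta-r)\,\cU[v]+\mu\,\cU[v]^2 .
\]
Suppose that $\cP[\tilde v]=\nabla\cdot(a\,\cU[\tilde v]\nabla\tilde v)$, where the parameters in $\cU$ and $\cP$ are $\eps R^2\alpha$, $\eps R^2r$ and $\mu/(\eps\beta\xi)$ in place of $\alpha$, $r$ and $\mu$. Then the functions
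\begin{equation}\label{scale}
u=\frac{\cU[\tilde v]}{\beta\xi\eps^2R^2},\qquad v=\frac{\tilde v}{\xi\eps},\qquad f=-\xi a,
\qquad\text{evaluated at }\Big(\frac xR,\frac{t-T}{\eps R^2}\Big),
\end{equation}
solve the differential equations in \eqref{KS}. Taking for $R$ the radius of $\Omega$ and $\xi=|\xi_1+\xi_2|/2$, we see that Theorem \ref{main1} follows from the next statement.

\begin{proposition}\label{prop}
Let $D_u,D_v>0$ and $0<\delta\le1/2$. There is $\eps>0$ such that, for all $\alpha,r\ge0$ and $\mu\in[0,\eps]$, there are $\tau_0>0$ and smooth functions $v>0$ and $A$ on $\{\rho\le1,\ 0<\tau\le\tau_0\}$ with
\begin{equation}\label{eqA}
\cP[v]=\nabla\cdot(A\nabla v).
\end{equation}
Moreover, $(\tau+\rho^2)\,\cU[v]$ lies between two positive constants, $|A/\cU[v]-1|\le2\delta$, and $\partial_\rho v=\partial_\rho\,\cU[v]=0$ at $\rho=1$.
\end{proposition}

A function $g$ is called \emph{periodic} if $g(4x,16t)=4^{-j}g(x,t)$. The weight $j$ is $0$ for sensitivities and perturbations of $v$, it is $2$ for $u$ and $A$, and it is $3$ for fluxes. A \emph{periodic compact set} is a set invariant under $(x,t)\mapsto(4x,16t)$ whose intersection with $\{1\le\tau\le16\}$ is compact. Periodic objects are constructed on one period and extended by scaling. Uniform estimates for them refer to one period. We write $\langle\cdot\rangle$ for the mean over a phase $\vartheta\in\R/2\pi\mathbb Z$.

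We use the following standard facts.

\smallskip\noindent\textbf{Coverings.} Let $K$ be a periodic compact subset of an invariant open set $\cD$. There are arbitrarily fine invariant families of open boxes $Q\Subset\cD$, finite modulo scaling, and a corresponding invariant family of cut-offs $0\le\chi_Q\in C_c^\infty(Q)$, such that $\sum\chi_Q^2\le1$ with equality on $K$. The family splits into $N=32$ invariant subfamilies of pairwise disjoint boxes. To see this, double the cubes of fine grids on $\{1\le\tau\le4\}$ and $\{4\le\tau\le16\}$, and sort them by parity.

\smallskip\noindent\textbf{Transport across a shell.} Let $X$ be a smooth field on a closed spherical shell, pointing radially outward near both boundary spheres. Suppose that $X\cdot\nabla v>0$ for some smooth $v$. Then every integral curve crosses the shell. Hence $\nabla\cdot(AX)=g$ has a unique smooth solution with given values on the inner sphere. If $X$ is periodic, the solution obeys linear $C^j$ estimates in the similarity variables, uniformly in $s$.

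\smallskip\noindent\textbf{Averaging.} Let $Z(\varsigma,z,\vartheta)$ be smooth and $2\pi$-periodic in $\vartheta$. Suppose that $Z_\lambda=Z(\varsigma,z,\lambda\varsigma)+O(1/\lambda)$ locally uniformly, together with all derivatives in $z$. As $\lambda\to\infty$, the flow of $dz/d\varsigma=Z_\lambda$ converges to that of $\langle Z\rangle$, locally uniformly and together with all derivatives in the initial value. This follows from the Gr\"onwall and Arzel\`a--Ascoli lemmas.

\section{Proof of the main Theorem \ref{main1}}\label{sec3}

\begin{remark}
The construction has four stages.
\begin{enumerate}
\item[(a)] We find a radial self-similar solution of \eqref{wave} with a variable coefficient $\bar a$.
\item[(b)] Acoustic waves make the flux equal to $u\nabla v$ up to a small relative error.
\item[(c)] Laminates make the flux exactly parallel to $\nabla v$. A small nonradial flux then leaves the oscillating region.
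\item[(d)] We restore the diffusion and reaction terms, cancel this flux in an adjacent shell, and adjust the solution to the boundary.
\end{enumerate}
\end{remark}

\subsection{A radial solution of the inviscid equation}

\begin{lemma}\label{profile}
Let $\Lambda>25/16$. There are smooth even functions $U,\bar a>0$ and numbers $0<y_*<y_0$ such that, with $c=U(0)$, $W=2(U-c)/y$ and $m=\int_0^y\varsigma^2U\,d\varsigma$,
\begin{equation}\label{prof}
\bar aUW=\frac y2U-\frac m{2y^2},
\end{equation}
and the following assertions hold.
\begin{enumerate}
\item[(a)] $\max\bar a<\Lambda\min\bar a$, $\bar a(0)=1$, and $\bar a=1$ on $[y_*,\infty)$.
\item[(b)] $W>0$ on $(0,y_0)$, $W<0$ on $(y_0,\infty)$, and the zeros $0$ and $y_0$ are simple.
\item[(c)] Near $y=\infty$, $y^2U$ is a smooth function of $y^{-2}$, with limit $U_\infty>0$.
\item[(d)] The functions $1,y^2,y^{-2},U$ are linearly independent on every subinterval of $(y_*,\infty)$.
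\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $U$ by a constant divides $\bar a$ by that constant. It is therefore enough to obtain $1<\bar a<\Lambda$, with $\bar a=a_1:=7/6$ at $0$ and on $[y_*,\infty)$. With $\zeta=U/y^2$, $\kappa=m/y^5$ and $q=c/y^2$, the relations to be satisfied are
\begin{equation}\label{red}
\zeta-\kappa=4\bar a\,\zeta(\zeta-q),\qquad y\kappa'=\zeta-5\kappa .
\end{equation}

\textbf{Step 1. The inner part.} Choose $\zeta_1\in(1/7,1/5)$ with $\zeta_1>5/(16\Lambda)$. Let $\zeta_0$ be smooth and nondecreasing, equal to $1/7$ on $[0,1]$ and to $\zeta_1$ on $[2,\infty)$. Put $U=c+y^2\zeta_0$ on an interval $[0,L]$.

On $(0,1]$ we have $\kappa/\zeta\in[1/5,1/3]$, so $\bar a=\frac74(1-\kappa/\zeta)\in[7/6,7/5]$. If $c>0$, then $\bar a$ is smooth at $0$ and $\bar a(0)=a_1$.

On $[1,L]$ we first take $c=0$. Then $1/35\le\kappa\le\zeta/5$, which gives $1<1/(5\zeta_1)\le\bar a\le7/5$. Since $\kappa\to\zeta_1/5$ as $y\to\infty$, we can fix $L\ge2$ with $\kappa_1:=\kappa(L)\in(1/(16\Lambda),1/25)$.

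\textbf{Step 2. Change of branch.} For $0<\kappa\le1/25$ and $q\ge0$, the smaller root $\zeta$ of the first equation in \eqref{red} with $\bar a=a_1$ is
\[
Z(\kappa,q)=\frac{2\kappa}{1+4a_1q+\sqrt{(1+4a_1q)^2-16a_1\kappa}}\in(0,2\kappa].
\]
For $y\ge L$ we solve the second equation in \eqref{red} with $\zeta=(1-\chi)(q+\zeta_1)+\chi Z(\kappa,q)$, where the smooth cut-off $\chi$ rises from $0$ to $1$ on $[L,y_*]$.

On $[Z(\kappa_1,0),\zeta_1]$, the function $(\zeta-\kappa_1)/(4\zeta^2)$ is concave in $1/\zeta$. It exceeds $1$ at both endpoints and is at most $1/(16\kappa_1)<\Lambda$. Thus, if $c=0$ and $y_*-L$ is small, we have $1<\bar a<\Lambda$ and $\zeta>q$ on $[1,y_*]$, and $\kappa(y_*)<1/25$. These strict inequalities persist for small $c>0$. We fix such a $c$.

\textbf{Step 3. The outer part.} For $y\ge y_*$ we have $-5\kappa\le y\kappa'\le-3\kappa$. The solution is therefore global, positive and analytic. The function $p=m/y$ satisfies $yp'=p\,(Z/\kappa-1)$, and $Z/\kappa-1$ is analytic in $(\kappa,q)$ and vanishes at $(0,0)$. Hence $p$ has a positive limit. Since $(\kappa,q)=(py^{-4},cy^{-2})$, the equation for $p$ in the variable $y^{-2}$ is regular at $0$. This proves (c).

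Differentiating $y^2U-p=4a_1U(U-c)$ gives
\[
(8a_1U-4a_1c-y^2)\,U'=yU+p/y>0.
\]
The bracket is negative for the smaller root, so $U'<0$ on $[y_*,\infty)$. As $U>c$ on $(0,y_*]$ and $U\to0$, we obtain (b).

If (d) failed, analyticity and (c) would give $U=U_\infty y^{-2}$ on $(y_*,\infty)$. Then $y^3U-m$ would be constant there. By \eqref{prof} so would $yU(U-c)$, which is false.
\end{proof}

Let $V'=W$, normalized by $V+2c\log y\to0$ at infinity, and put
\[
\bar v:=cs+V(y),\qquad\bar u:=\partial_t\bar v=U(y)/\tau,\qquad\cD:=\{0<y<y_0\}.
\]
By \eqref{prof}, $\bar v$ solves \eqref{wave} with $a=\bar a(y)$. By (c), it is smooth on $\{t\le0\}\setminus\{(0,0)\}$, and
\begin{equation}\label{far}
\bar v=-2c\log\rho+U_\infty t\rho^{-2}+O(t^2\rho^{-4})\qquad\text{for }y\ge y_*.
\end{equation}
By homogeneity, $|\partial_t^i\nabla^j\bar v|\le C(\tau+\rho^2)^{-i-j/2}$ for $i+j\ge1$. In the rest of this section we take $\Lambda=2$.

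\subsection{Reduction of the defect by acoustic waves}
We call a smooth pair $(v,e)$ \emph{admissible} if, with $u=\partial_tv$ and $w=\nabla v$,
\[
\partial_t^2v=\nabla\cdot(uw+e),\qquad u>0,\qquad w\ne0\qquad\text{in }\cD,
\]
and if $v-\bar v$ and $e-(\bar a-1)\bar u\nabla\bar v$ are periodic and supported in a periodic compact subset of $\cD$.

\begin{lemma}\label{acoustic}
For every $\delta>0$ there is an admissible pair with $|e|\le\delta u|w|$.
\end{lemma}

\begin{proof}
Define
\[
h:=(u^{-1}+|w|^{-2})^{-1/2}\le\min\{\sqrt u,|w|\},\qquad H(u,w):=uh,\qquad E:=e/H.
\]
It suffices to make $\sup|E|$ small. In this proof $c_0$ and $C$ are positive absolute constants, and $\sigma>0$ is small.

\textbf{Step 1. Convexity of $H$ along transversal waves.} Fix a state $(u_Q,w_Q)$, its value $h_Q$, and a unit vector $k\perp w_Q$. Put $c_Q=\sqrt{u_Q}$ and $\gamma=h_Q^2/u_Q\in(0,1)$. For $(z_0,z')\in\R\times\R^3$,
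\[
\frac{H(u_Q+c_Qh_Qz_0,\,w_Q+h_Qz')}{H(u_Q,w_Q)}
=(1+\sqrt\gamma z_0)\bigg(\frac{\gamma}{1+\sqrt\gamma z_0}+\frac{1-\gamma}{\big|w_Q/|w_Q|+\sqrt{1-\gamma}\,z'\big|^2}\bigg)^{-1/2}.
\]
The right-hand side is smooth near the origin, uniformly in $\gamma\in[0,1]$. Its second derivative at the origin in the direction $(1,k)$ is
\begin{equation}\label{convex}
(1-\gamma)^2+\tfrac34\gamma^3\ge\tfrac3{32}.
\end{equation}
This second derivative is therefore at least $1/16$ on a neighborhood of the origin that does not depend on the state.

\textbf{Step 2. One round of waves.} Let $(v,e)$ be admissible. Since $\bar a(0)=1$ and $\bar a=1$ near $y_0$, the set $K=\{|E|\ge\sigma\}$ is a periodic compact subset of $\cD$. Cover it as in Section \ref{sec2}. In each box $Q$ freeze the values $(u_Q,w_Q,E_Q)$ at one point. Choose a unit vector $k=k_Q$ orthogonal to both $w_Q$ and $E_Q$, which is possible in $\R^3$. For a fine covering,
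\begin{equation}\label{close}
|u-u_Q|\le C\sigma c_Qh_Q,\qquad|w-w_Q|\le C\sigma h_Q,\qquad|k_Q\cdot E|\le C\sigma^2\qquad\text{in }Q.
\end{equation}

We treat the $N$ subfamilies one after another, keeping the frozen values. Suppose that the current pair satisfies \eqref{close}. In a box $Q$ of the current subfamily set
\[
z=\sigma h_Q\chi_Q\cos\vartheta,\qquad\widehat H=H(u+c_Qz,\,w+zk),\qquad p=\widehat H/\langle\widehat H\rangle-1,\qquad G=pe+c_Qzw.
\]
The field $G$ has zero mean in $\vartheta$ and vanishes where $\chi_Q=0$. Let $\Gamma$ be its primitive in $\vartheta$ with zero mean. With $\vartheta=\lambda(k\cdot x+c_Qt)$ and $\psi=-\lambda^{-2}z$, define
\[
v'=v+k\cdot\nabla\psi,\qquad F'=uw+e+(\partial_t^2\psi)k+\lambda^{-1}\operatorname{curl}(\Gamma\times k).
\]
Then $\partial_t^2v'=\nabla\cdot F'$ exactly. Up to errors $O(1/\lambda)$ we have $u'=u+c_Qz$ and $w'=w+zk$, and the curl term equals $G-(k\cdot G)k$. Thus $e':=F'-u'w'$ satisfies
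\[
e'=(1+p)e+\big[(u_Q-u-c_Q\,k\cdot w)z-c_Qz^2-p\,k\cdot e\big]k+O(1/\lambda).
\]
By \eqref{close} and $h_Q\le c_Q$, the bracket is $O(\sigma^2H)$. By \eqref{convex} and Taylor's formula, $\langle\widehat H\rangle\ge(1+c_0\sigma^2\chi_Q^2)H$. Dividing by $H(u',w')$, we obtain
\begin{equation}\label{newE}
E'=\frac{H}{\langle\widehat H\rangle}E+O(\sigma^2)\,k+O(1/\lambda).
\end{equation}
The cross term in $|E'|^2$ is $O(\sigma^4)$, because $|k\cdot E|\le C\sigma^2$. For large $\lambda$ the new pair is admissible and
\begin{equation}\label{gain}
|E'|^2\le(1+c_0\sigma^2\chi_Q^2)^{-2}|E|^2+C\sigma^4 .
\end{equation}

Overlapping boxes have comparable values of $c_Q$ and of $h_Q$. The formulas for $u'$ and $w'$, together with \eqref{newE}, therefore show that \eqref{close} persists in all boxes with a larger constant. There are only $N$ subfamilies, so all constants remain absolute.

\textbf{Step 3. Iteration.} Let $\Phi=\max\{\sigma,\sup|E|\}$. We have $\sum\chi_Q^2=1$ on $K$ and $|E|<\sigma$ outside $K$. By \eqref{gain}, one round replaces $\Phi^2$ by at most $(1-c_0\sigma^2)\Phi^2+C\sigma^4$. Start from $(\bar v,(\bar a-1)\bar u\nabla\bar v)$ and repeat, with the same $\sigma$ and a new covering in each round. After finitely many rounds $\Phi^2\le2C\sigma^2/c_0$. Since $\sigma$ is arbitrarily small, the proof is finished.
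\end{proof}

\subsection{Passage to a scalar sensitivity}

\begin{lemma}\label{scalar}
For every $\delta>0$ there are $0<y_1<y_2<y_0$, with $y_2>y_*$, such that the following holds for every $\eta>0$. There are a smooth function $v^0$ and a smooth periodic function $A^0$ on $\{y\le y_2\}$ such that
\begin{enumerate}
\item[(a)] $v^0-\bar v$ is periodic and supported in $\{y_1<y<y_2\}$, $u^0:=\partial_tv^0>0$, and $\nabla v^0\neq0$ in $\cD$;
\item[(b)] $\partial_t^2v^0=\nabla\cdot(A^0\nabla v^0)$ and $|A^0/u^0-1|\le\delta$ for $y\le y_2$, and $A^0=\bar a\bar u$ for $y\le y_1$;
\item[(c)] on $\{y=y_2\}$, in the variables $(\omega,s)$, we have $\|\tau A^0-U(y_2)\|_{C^2}\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat small $\delta$ and to obtain $C\delta$ in (b), with $C$ absolute.

\textbf{Step 1. A matrix coefficient.} Take $(v,e)$ from Lemma \ref{acoustic} with $\delta^2$ in place of $\delta$, and put $F=uw+e$. Let $w^\perp$ be the component of $w$ orthogonal to $F$, and set
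\[
B=\frac{w^\perp\otimes F+F\otimes w^\perp}{w\cdot F},\qquad\text{so that}\qquad(I+B)F=\frac{|F|^2}{w\cdot F}\,w,\qquad|B|\le C\delta^2.
\]
The support of $B$ is a periodic compact subset of $\cD$. Cover it by fine boxes.

For each box take unit vectors $k_1,\dots,k_6$ along the axes of a regular icosahedron, where $k_1$ is the direction of $F$ at a point of $Q$ and $k_i\cdot k_1=1/\sqrt5$ for $i\ge2$. Then $k_i\cdot F\ge|F|/3$ in $Q$. The matrices $k_i\otimes k_i$ form a basis of the symmetric matrices, and their sum is $2I$. Hence, for a large absolute constant $C_1$,
\[
C_1\delta^2I+(1+C_1\delta^2)B=\sum_{i=1}^6\gamma_i\,k_i\otimes k_i\quad\text{in }Q,
\]
with smooth coefficients $0<\gamma_i\le C\delta^2$. Put $b_{Q,i}=\chi_Q\sqrt{\gamma_i}$ and
\[
g=I+\sum_{Q,i}b_{Q,i}^2\,k_i\otimes k_i.
\]
This matrix is a scalar multiple of $I+B$ at every point. Therefore
\begin{equation}\label{rel}
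\partial_t^2v=\nabla\cdot F,\qquad gF=A\nabla v,
\end{equation}
with a smooth function $A$ satisfying $|A/u-1|\le C\delta^2$. Fix $y_1$ and $y_2>y_*$ so that all boxes and all modifications made so far lie in a periodic compact subset of $\{y_1<y<y_2\}$.

\textbf{Step 2. Removing one term of $g$.} Suppose that \eqref{rel} holds on $\{y_1\le y\le y_2\}$ with $A>0$. Write $g=g'+b^2k\otimes k$, where the last term is one of those above, together with its rescaled copies. Suppose that $j:=k\cdot F\ge|F|/4$ in the corresponding box $Q$. Set
\[
\mathbf n=(g')^{-1}k,\qquad d=k\cdot\mathbf n,\qquad\gamma=b\sqrt{b^2+2/d},\qquad p=b^2+\gamma\cos\vartheta .
\]
The amplitude $\gamma$ is smooth, and it is chosen so that
\begin{equation}\label{mean}
\Big\langle\frac1{1+dp}\Big\rangle=\big((1+db^2)^2-d^2\gamma^2\big)^{-1/2}=1,
\qquad\text{hence}\qquad\Big\langle\frac p{1+dp}\Big\rangle=0 .
\end{equation}
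With $\vartheta=\lambda k\cdot x$, define
\[
v'=v+\frac{j\gamma}{\lambda A}\sin\vartheta,\qquad X=(g')^{-1}\nabla v'.
\]
By \eqref{rel}, $AX=F+jp\,\mathbf n+O(1/\lambda)$. In particular $\nabla v'\ne0$ for large $\lambda$, and in $Q$
\[
Y:=\frac X{k\cdot X}=\frac{F/j+p\,\mathbf n}{1+dp}+O(1/\lambda).
\]
Let $A'$ solve $\nabla\cdot(A'X)=\partial_t^2v'$ across the shell, with $A'=A$ on $\{y=y_1\}$. Put $F'=A'X$. Then \eqref{rel} holds exactly for $(v',F',g',A')$.

We claim that, as $\lambda\to\infty$,
\begin{enumerate}
\item[(i)] $F'\to F$ in $C^\infty_{\rm loc}$ outside $\operatorname{supp}b$;
\item[(ii)] $j':=k\cdot F'\to j$ locally uniformly in $Q$, together with all \emph{transversal} derivatives, meaning those in $t$ and in the directions orthogonal to $k$.
\end{enumerate}
In $Q$ we use $\varsigma=k\cdot x$ as the independent variable. The characteristic system of $\nabla\cdot(j'Y)=\partial_t^2v'$ is
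\[
\frac{dx}{d\varsigma}=Y,\qquad\frac{dj'}{d\varsigma}=\partial_t^2v'-j'\,\nabla\cdot Y .
\]
Since $k\cdot Y=1$, only transversal derivatives occur in $\nabla\cdot Y$. These do not act on the phase $\lambda\varsigma$, and neither does $\partial_t^2$. By \eqref{mean}, the averaged system is the characteristic system of $\nabla\cdot F=\partial_t^2v$. Thus, if (ii) holds near one point of a segment of an integral curve of $F$ contained in $Q$, it holds near all later points.

The same propagation holds for (i) along segments avoiding $\operatorname{supp}b$, where the equation does not depend on $\lambda$. In $Q\setminus\operatorname{supp}b$ the two statements are equivalent, because the equation expresses $\partial_\varsigma j'$ through transversal derivatives. Every point is reached from the inner sphere by finitely many segments of these two kinds, and $F'=F$ near that sphere. This proves the claim.

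\textbf{Step 3. Conclusion.} In $Q$ we have $F'=j'Y$ and $A'=A(1+dp)^{-1}+o(1)$. One removal therefore changes $A$ and $F$ by a relative amount at most $C\delta$ in $Q$ and its copies, and by an arbitrarily small amount elsewhere. It changes $\partial_tv$ by $O(1/\lambda)$.

We remove the terms of $g$ one at a time. They are finitely many modulo scaling, and each point belongs to the boxes of at most $6N$ of them. The total relative change is thus at most $C\delta$. In particular the conditions $A>0$ and $k\cdot F\ge|F|/4$ hold at each step. At the end $g=I$, which gives (a) and (b). Initially $A=\bar u$ near $\{y=y_2\}$, so (c) follows from (i) if the successive frequencies are large enough.
\end{proof}

\subsection{Matching across a shell}
The next lemma cancels the nonradial flux exactly, uniformly for small diffusion. It is proved in Appendix \ref{app}.

\begin{lemma}\label{match}
Let $y_*<y_2<y_3<y_0$ and $\delta>0$. There is $\eta>0$ with the following property. Let $0<\eps\le\eta$, $0\le\mu\le\eta$ and $\alpha,r\ge0$. Let $B_2(\omega,s)$ and $B_3(s)$ be defined for large $s$, with bounded derivatives of all orders and $\|B_i-U(y_i)\|_{C^2}\le2\eta$. Then, for some $s_1$, \eqref{eqA} has a smooth solution $(v,A)$ on $\{y_2\le y\le y_3,\ s\ge s_1\}$ such that $v=\bar v$ near both boundary spheres,
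\[
\tau A=B_i\quad\text{on }\{y=y_i\},\ i=2,3,\qquad\text{and}\qquad|A/\bar u-1|+|\,\cU[v]/\bar u-1|\le\delta .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{main1}}
We prove Proposition \ref{prop}. Given $\delta$, take $y_1,y_2$ from Lemma \ref{scalar} and choose $y_3\in(y_2,y_0)$. Take $\eta$ from Lemma \ref{match}, and then $v^0,A^0$ from Lemma \ref{scalar}. The constants $c_0,C$ below may depend on these choices, but not on $\eps,\mu,\alpha,r$. We then choose $\eps$ small. The number $\tau_0$ is chosen last and may depend on everything.

\textbf{Step 1. The region $y\le y_2$.} Here we set $v=v^0$. In the similarity variables, $\tau(\cU[v^0]-u^0)$ and $\tau^2(\cP[v^0]-\partial_t^2v^0)$ have bounded derivatives of all orders. Their $C^2$ norms are at most $C\eps$ for $\tau\le\tau_0$. We solve
\[
\nabla\cdot\big((A-A^0)\nabla v^0\big)=\cP[v^0]-\partial_t^2v^0
\]
by radial integration from the origin for $y\le y_1$, and by transport across the shell $y_1\le y\le y_2$. Since $W$ has a simple zero at $0$, the solution is smooth and $\tau|A-A^0|\le C\eps$. For small $\eps$ we get $|A/\cU[v]-1|\le2\delta$, and the trace $B_2$ of $\tau A$ on $\{y=y_2\}$ satisfies the hypothesis of Lemma \ref{match}.

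\textbf{Step 2. The region $y\ge y_3$, $\rho\le1$.} Here $v$ will be radial. Write $\rho_0=y_0\sqrt\tau$ and
\[
\cE[v]:=\cP[v]-\nabla\cdot(\cU[v]\nabla v).
\]
Choose positive $h_0,h_1\in C^\infty((0,1])$ with $h_0=-2c\log\rho$ and $h_1=U_\infty\rho^{-2}$ on $(0,1/2]$. We require that $h_0'<0$ on $(0,1)$, that $h_0'(1)=0$, and that $\Delta h_0=1$ and $h_1$ is constant near $\rho=1$. Let $\chi$ be a cut-off equal to $1$ for $\rho\le1/4$ and to $0$ for $\rho\ge1/2$, and put
\[
v^1=\chi\bar v+(1-\chi)(h_0+th_1).
\]
By \eqref{far}, $v^1=h_0+th_1+O(t^2)$ for $\rho\ge1/4$. Since $\bar a=1$ in this region, $|\cE[v^1]|\le C\eps\rho^{-4}+C'\rho^{-3}$, where $C'\ge1$ may depend on $\alpha$ and $r$.

Let $\chi_1$ be a cut-off vanishing near $0$ and equal to $1$ for $\rho\ge\eps/C'$. Choose a smooth $h_2(\rho)$, zero near $0$ and constant near $1$, with $|h_2+\chi_1\cE[v^1](\cdot,0)|\le\eps$. For $v^2=v^1+t^2h_2/2$ we have $\cE[v^2]=\cE[v^1]+h_2+O(\tau)$. Therefore $|\cE[v^2]|\le C\eps\rho^{-4}$ if $\tau_0$ is small.

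It remains to arrange that
\begin{equation}\label{balance}
\int_{\rho_0}^1\cE[v]\,\rho^2\,d\rho=0 .
\end{equation}
Take $\phi_1\in C_c^\infty((2y_0,3y_0))$ with $\int\phi_1y^2dy=1$, and put $v=v^2+\psi$ with $\psi=\tau^{-3/2}M(t)\phi_1(y)$. Then \eqref{balance} reads
\[
M''+(\alpha-r)M'-\alpha rM+\mu\int\big(2\,\cU[v^2]+\cU[\psi]\big)\,\cU[\psi]\,\rho^2d\rho=-\int_{\rho_0}^1\cE[v^2]\,\rho^2d\rho .
\]
The right-hand side is bounded by $C\eps\tau^{-1/2}$. We work with $M(0)=M'(0)=0$ and the norm $\|M\|=\sup\tau^{1/2}|M''|$, so that $|\cU[\psi]|\le C\|M\|/\tau$. On the unit ball, the terms following $M''$ define a map with Lipschitz constant $C\eps+O(\tau_0)$ in this weighted norm. The contraction principle gives a solution with $\|M\|\le C\eps$. It is smooth for $t<0$, since it solves a smooth ordinary differential equation.

For small $\eps$ and $\tau_0$ we now have $v>0$ and
\[
c_0\le\rho^2\,\cU[v]\le C,\qquad|\partial_\rho v|\ge c_0\,\frac{(1-\rho)|\rho-\rho_0|}{\rho^2},\qquad|\cE[v]|\le C\eps\rho^{-4}.
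\]
Define $A$ by
\begin{equation}\label{Aout}
(A-\cU[v])\,\partial_\rho v=\frac1{\rho^2}\int_{\rho_0}^\rho\cE[v]\,\varsigma^2d\varsigma .
\end{equation}
The right-hand side is bounded by $C\eps|\rho-\rho_0|\rho^{-4}$ for $\rho\le2\rho_0$. By \eqref{balance}, it is bounded by $C\eps(1-\rho)\rho^{-3}$ for $\rho\ge2\rho_0$. Hence $|A/\cU[v]-1|\le C\eps$. Moreover $A$ is smooth, because the zeros of $\partial_\rho v$ at $\rho_0$ and $1$ are simple.

Near $\rho=1$, both $v-h_0$ and $\cU[v]-\alpha h_0$ depend only on $t$. This gives the two boundary conditions. Finally, $v=\bar v$ for $y_3\le y\le2y_0$. By \eqref{Aout}, the trace $B_3(s)$ of $\tau A$ on $\{y=y_3\}$ has bounded derivatives and is within $C\eps$ of $U(y_3)$ in $C^2$.

\textbf{Step 3. Gluing.} On $y_2\le y\le y_3$ we use the pair given by Lemma \ref{match}. Near each of the two spheres we have $v=\bar v$, and $A$ is continuous and solves the same linear first-order equation along rays on both sides. Hence $A$ is smooth there. For $y\le y_3$, the function $\tau\,\cU[v]$ lies between two positive constants, and $v=cs+O(1)>0$. This proves Proposition \ref{prop}, and with it Theorem \ref{main1}.\qed

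\begin{proof}[Proof of Corollary \ref{cor}]
Take $T$ in Theorem \ref{main1} below the given horizon, and extend $f$ by $\xi_2$. Let $(\tilde u,\tilde v)$ be a nonnegative weak solution in the class \eqref{class} with the same data and control. In dimension three, $\nabla\tilde v\in L^4(0,T;L^\infty(\Omega))$. Test the equations for $p=\tilde u-u$ and $q=\tilde v-v$ with $p$ and $q$. On $[0,T']$, for any $T'<T$, this gives
\[
\frac d{dt}\|p\|_2^2\le C(1+\|\nabla\tilde v\|_\infty^2)\|p\|_2^2+C\|\nabla q\|_2^2,\qquad
\frac d{dt}\|q\|_2^2+2D_v\|\nabla q\|_2^2\le2\beta\|p\|_2\|q\|_2 .
\]
Adding a large multiple of the second inequality to the first and using Gr\"onwall's lemma, we get $\tilde u=u$ for $t<T$. But $\|u(t)\|_{L^4}\to\infty$ as $t\to T$, which contradicts \eqref{class}.
\end{proof}

\section{Proof of the second main Theorem}\label{sec4}

\subsection{Existence for $\xi_1/\xi_2>25/16$}
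Apply Lemma \ref{profile} with $\Lambda=\xi_1/\xi_2$. With $\alpha=r=\mu=0$, now put $\cE[v]=\cP[v]-\nabla\cdot(\bar a\,\cU[v]\nabla v)$. Then $\tau^2\cE[\bar v]$ is a function of $y$ bounded by $C\eps(1+y)^{-4}$.

Take $\phi_0\in C_c^\infty((0,y_0))$ and $\phi_1\in C_c^\infty((y_0,\infty))$ with $\int\phi_iy^2dy=1$, and let $v=\bar v+m_0\phi_0(y)+m_1\phi_1(y)$. The term $m_i\phi_i$ changes the integral of $\cE\rho^2$ over the corresponding interval, $(0,\rho_0)$ or $(\rho_0,\infty)$, by exactly $\frac34m_i\tau^{-1/2}$. Both integrals therefore vanish for suitable constants $m_i=O(\eps)$. Define $a(y)$ by
\[
(a-\bar a)\,\cU[v]\,\partial_\rho v=\frac1{\rho^2}\int_0^\rho\cE[v]\,\varsigma^2d\varsigma .
\]
The lower limit may be replaced by $\rho_0$ or $\infty$. As in \eqref{Aout}, it follows that $a$ is smooth and $|a-\bar a|\le C\eps$. For small $\eps$ we have $\cU[v]>0$ and $\sup a<\Lambda\inf a$. The rescaling \eqref{scale}, with $R=1$ and $\xi=|\xi_2|/\inf a$, gives the required solution.

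\subsection{Nonexistence for $\xi_1/\xi_2\le25/16$}
Suppose that a solution exists. After multiplying $u$ and $v$ by constants, we may assume $\beta=1$ and $1\le a\le25/16$. With $W=V'$ and $m=\int_0^y\varsigma^2U\,d\varsigma$, the equations read
\begin{equation}\label{ode}
D_uU'+aUW=\frac y2U-\frac m{2y^2},\qquad U=c+\frac y2W-D_v\Big(W'+\frac2yW\Big).
\end{equation}
In particular $W\in C^2((0,\infty))$. Since $W$ is bounded, the second equation gives
\begin{equation}\label{rep}
y^2W(y)=\frac1{D_v}\int_y^\infty\varsigma^2e^{(y^2-\varsigma^2)/(4D_v)}\,(U(\varsigma)-c)\,d\varsigma .
\end{equation}
Taking $y=0$ shows that $c>0$.

A dot denotes $y\,d/dy$. Let $\zeta=U/y^2$, $\kappa=m/y^5$, $q=c/y^2$ as before, and put
\[
z=\frac Wy,\qquad p=\frac{D_v}{y^2},\qquad K=\frac1{2y^5}\int_0^y\varsigma^4z\,d\varsigma,\qquad d:=\dot K=\frac z2-5K.
\]
From \eqref{ode} we obtain
\begin{gather}
\frac{2D_u\dot U}{y^2U}=1-2az-\frac\kappa\zeta,\label{i1}\\
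\zeta=q+\frac z2-p(3z+\dot z),\qquad\kappa=K+\frac q3-pz,\qquad\frac{\dot U}{y^2}=z+\frac{\dot z}2-p(3\dot z+\ddot z).\label{i2}
\end{gather}
Note that $\kappa/\zeta\to1/3$ as $y\to0$, and that $z,K\to0$ as $y\to\infty$.

\textbf{Step 1. We have $z<1/2$, and hence $K<1/20$.} Otherwise $z$ has a maximum of at least $1/2$ on $[0,\infty)$. If it is attained at some $y>0$, then $\dot U>0$ there by \eqref{i2}, contradicting \eqref{i1}. If it is attained at $0$, then $U'<0$ for small $y>0$ by \eqref{i1}. Consequently
\[
D_v(y^3z)'=y^2\big(c-U+y^2z/2\big)>y^2(c-U(0))=3D_vz(0)y^2 ,
\]
so $z>z(0)$ for small $y>0$, again a contradiction.

\textbf{Step 2. An upper bound for $K$.} We claim that $\ell:=3z+10K-4p\le8/5$. Otherwise $\ell$ has an interior maximum larger than $8/5$. At that point Step 1 gives
\[
p<\tfrac1{10},\qquad z>\tfrac{11}{30},\qquad d<2z-\tfrac45-2p .
\]
The conditions $\dot\ell=0$ and $\ddot\ell\le0$ read $3\dot z=-10d-8p$ and $3\ddot z\le-5\dot z+50d+16p$. Using $z<1/2$, we deduce that
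\[
z+\tfrac12\dot z>\tfrac16+2p,\qquad3\dot z+\ddot z\le\tfrac19(110d+16p)<\tfrac{22}9,\qquad3z+\dot z>\tfrac56 .
\]
By \eqref{i2}, $\dot U/y^2>\frac16-\frac49p>0$. Then \eqref{i1} gives $\kappa<\gamma\zeta$, where $\gamma=1-2z\in(0,1/3)$. Inserting \eqref{i2} and using $q>0$, we find $K<pz+\frac12\gamma z-\frac56\gamma p$. Therefore
\[
\ell<8z-10z^2+p\big(1-5\gamma-\tfrac{25}3\gamma\big)\le\tfrac85+\big(p-\tfrac1{10}\big)(1-5\gamma)^2\le\tfrac85 .
\]
This contradiction proves the claim. It follows that $\dot K\le\frac4{15}+\frac23p-\frac{20}3K$, and integration from $0$ yields
\begin{equation}\label{upper}
K\le\frac1{25}+\frac p7\qquad\text{on }(0,\infty).
\end{equation}

\textbf{Step 3. A lower bound for $K$ at one point.} Let $\bar y\ge0$ be the least number such that $z\le4/25$ on $[\bar y,\infty)$. On this interval $2az\le1/2$. We claim that $\Pi:=\kappa/\zeta=m/(ym')$ is at least $1/2$ on $(\bar y,\infty)$.

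Otherwise $\Pi<\Pi_1$ at some point of this interval, for a constant $\Pi_1\in(1/3,1/2)$. As long as $\Pi\le\Pi_1$, \eqref{i1} gives $2D_u\dot U/U\ge(1/2-\Pi_1)y^2$. Moreover, $\dot\Pi=1-3\Pi-\Pi\dot U/U$ is negative when $\Pi=\Pi_1$. Thus $\Pi\le\Pi_1$ for all larger $y$, and $U$ is unbounded. This proves the claim.

Since $\Pi\to1/3$ at the origin, we have $\bar y>0$ and $z(\bar y)=4/25$. The claim gives $\varsigma^2U(\varsigma)=m'(\varsigma)\le2\varsigma\,m(\bar y)/\bar y^2$ for $\varsigma\ge\bar y$. We insert this and $c\varsigma^2\ge c\bar y\varsigma$ in \eqref{rep}. At $\bar y$ we obtain
\[
\frac4{25}=z\le4\kappa-2q=4K-4pz-\frac23q,\qquad\text{so that}\qquad K\ge\frac1{25}+\frac{4p}{25}.
\]
As $4/25>1/7$, this contradicts \eqref{upper}. The proof of Theorem \ref{main2} is complete.\qed

\appendix
\section{Proof of the matching Lemma \ref{match}}\label{app}

\textbf{Step 1. The ansatz.} By Lemma \ref{profile}(d), there is $\phi\in C_c^\infty((y_2,y_3))$ with
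\begin{equation}\label{mom}
\int\phi y^2dy=-1,\qquad\int\phi U\,dy=1,\qquad\int\phi\,dy=0,\qquad D_uD_v\int\phi y^{-2}dy=1 .
\end{equation}
Let $\theta$ be a smooth function on $S^2\times\R$, small in $C^2$. We set $v=\bar v+\phi(y)\Theta$, where $\Theta$ solves
\begin{equation}\label{HJ}
(\nabla\bar v+\Theta\nabla\phi)\cdot\nabla\Theta+\tfrac12\phi|\nabla\Theta|^2=0,\qquad\Theta=\theta\quad\text{on }\{y=y_2\}.
\end{equation}
In the similarity variables, $s$ is only a parameter in this equation. For $\theta=0$ the characteristics are rays, and they cross the shell because $W>0$. The method of characteristics therefore solves \eqref{HJ} on the whole shell.

The reason for choosing \eqref{HJ} is that its characteristic velocity is $\nabla\bar v+\Theta\nabla\phi+\phi\nabla\Theta=\nabla v$. Its characteristics are thus also those of \eqref{eqA}, viewed as the transport equation
\begin{equation}\label{tr}
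\nabla v\cdot\nabla A+A\Delta v=\cP[v].
\end{equation}
We solve \eqref{tr} with $\tau A=B_2$ on $\{y=y_2\}$. We must choose $\theta$ so that $\tau A=B_3(s)$ at the end of every characteristic.

\textbf{Step 2. The condition is local in $\theta$.} Parametrize by $y$ the characteristic starting at $(\omega,s)$. Its position in the similarity variables, and the values of $\Theta$ and its spatial gradient on it, are smooth functions of $y$, $\omega$, $\theta(\omega,s)$ and $\nabla_\omega\theta(\omega,s)$. Differentiating \eqref{HJ} in $s$ gives a linear ordinary differential equation along the characteristic. Hence $\partial_s\Theta$ is such a function multiplied by $\partial_s\theta(\omega,s)$.

By the chain rule, all second derivatives of $\Theta$ are smooth functions of $y$, $\omega$ and the $2$-jet of $\theta$ at $(\omega,s)$. The spatial Hessian involves no derivative of $\theta$ in $s$. Its first derivatives are affine in $\nabla_\omega^3\theta$ and $\partial_s\nabla_\omega^2\theta$. Its second spatial derivatives are the sum of a linear term in $\nabla_\omega^4\theta$ and a polynomial of degree two in $\nabla^3_\omega\theta$. All coefficients are smooth functions of the $2$-jet.

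In $\cP[v]$, these third and fourth derivatives carry the factors $\eps$ and $\eps^2$, respectively. Put
\[
J\theta=\big(\theta,\,D\theta,\,D^2\theta,\,\eps\nabla_\omega^3\theta,\,\eps\partial_s\nabla_\omega^2\theta,\,\eps^2\nabla_\omega^4\theta\big),\qquad
\pi=(\eps,\,\mu,\,\alpha\tau,\,r\tau,\,\alpha\tau s),
\]
where $D=(\nabla_\omega,\partial_s)$. Integrating \eqref{tr}, we find that the final value of $\tau A$ is $\mathcal N(\omega,J\theta,B_2,\pi)$, with all arguments evaluated at $(\omega,s)$. The function $\mathcal N$ is invariant under rotations. It is smooth near the base point $(J,B_2,\pi)=(0,U(y_2),0)$, where it equals $U(y_3)$. Since $B_3$ does not depend on $\omega$, the position of the endpoint does not matter. The matching condition is the local equation
\begin{equation}\label{N}
\mathcal N(\omega,J\theta,B_2,\pi)=B_3 .
\end{equation}

\textbf{Step 3. The linearization.} At $\theta=0$, $B_2=U(y_2)$ and $\pi=(\eps,0,0,0,0)$, the function $A=\bar u(1+O(\eps))$ is radial. The variation of $v$ is $\varphi=\phi(y)\theta(\omega,s)$, and the variation $A_1$ of $A$ solves
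\[
\nabla\cdot(A_1\nabla\bar v)=(\partial_t-\eps D_u\Delta)(\partial_t-\eps D_v\Delta)\varphi-\nabla\cdot(A\nabla\varphi).
\]
Multiply by $\rho^2$ and integrate along a ray. Using \eqref{mom} and $\partial_t^2(\tau^{3/2}\theta)=\tau^{-1/2}(\partial_s-\frac12)(\partial_s-\frac32)\theta$, we obtain on $\{y=y_3\}$
\[
y_3^2W(y_3)\,\tau A_1=L\theta+O(\eps)|J\theta|,\qquad
L:=-\big(\partial_s-\tfrac12\big)\big(\partial_s-\tfrac32\big)-\Delta_\omega+\eps^2\Delta_\omega^2 .
\]
Hence \eqref{N} has the form $L\theta=\mathcal G(\omega,J\theta,B_2,B_3,\pi)$. Here $\mathcal G$ is smooth, and both $\mathcal G$ and $\partial_J\mathcal G$ vanish at the base point with $B_3=U(y_3)$.

Let $Y_l$ be a spherical harmonic of degree $l$ and $\lambda_l=l(l+1)$. On $e^{zs}Y_l$, the operator $L$ acts as multiplication by
\[
-(z-1-R_l)(z-1+R_l),\qquad R_l=\big(\tfrac14+\lambda_l+\eps^2\lambda_l^2\big)^{1/2}\in\{\tfrac12\}\cup[\tfrac32,\infty).
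\]
For $|\operatorname{Re}z|\le1/4$, this has modulus at least $c_0(1+|z|^2+\lambda_l+\eps^2\lambda_l^2)$. By Plancherel's theorem, $JL^{-1}$ is bounded on the weighted spaces $e^{\pm s/4}H^2(S^2\times\R)$, uniformly in $\eps\le1$. The two inverses agree on compactly supported functions, since the symbol has no zero in the strip.

Splitting a function into pieces supported in intervals of bounded length and summing a geometric series, we see that $JL^{-1}$ is uniformly bounded on the space $\mathcal X$ with norm
\[
\|g\|_{\mathcal X}=\sup_{i\in\mathbb Z}\|g\|_{H^2(S^2\times(i,i+2))}.
\]

\textbf{Step 4. Fixed point and regularity.} Multiply $B_i-U(y_i)$ and the last three entries of $\pi$ by a cut-off which vanishes for $s\le s_1-1$ and equals $1$ for $s\ge s_1$. If $s_1$ is large, all data are then within $C\eta$ of the base point in $\mathcal X$.

Since $S^2\times\R$ has dimension three, $\mathcal X$ is an algebra of bounded continuous functions, and composition with smooth functions acts smoothly on it. The map $g\mapsto\mathcal G(\omega,JL^{-1}g,B_2,B_3,\pi)$ has size at most $C\eta$ at $g=0$. Its derivative is bounded by $C(\eta+\|g\|_{\mathcal X})$ near $0$. For small $\eta$ it therefore has a fixed point with $\|g\|_{\mathcal X}\le C\eta$.

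For fixed $\eps$, this fixed point depends smoothly on the data. The problem commutes with rotations of $S^2$ and translations in $s$, and the data have bounded derivatives of all orders. The orbit of $g$ under these transformations is thus smooth in $\mathcal X$. Hence $g$ and $\theta=L^{-1}g$ are smooth.

Steps 1 and 2 now apply to this $\theta$ and give a solution for $s\ge s_1$. Finally, $|J\theta|\le C\eta$ yields $|A/\bar u-1|+|\,\cU[v]/\bar u-1|\le C\eta\le\delta$.\qed

\end{document}
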